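\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\calL{\mathcal L}\def\calG{\mathcal G}\def\calS{\mathcal S}
\def\one{\mathbf 1}\def\eps{\varepsilon}
\def\cc{\mathsf c}\def\uu{\mathsf u}\def\lw{\mathsf l}
\DeclareMathOperator{\diag}{diag}

\title{On the support of degenerate filters in detection problems:\\ convex position and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
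A Markov chain with $n+1$ states is observed through the drift of a $k$-dimensional Brownian motion, different states having different drifts. For $k<n$ the posterior is a degenerate diffusion, and Bayraktar and Wang gave a finite test on the parameters that guarantees H\"ormander's condition. We ask whether the posterior can reach every belief. If some state with an extreme drift jumps directly to all other states, and every non-absorbing state does the same, this happens exactly when the drifts are in convex position. For general rates we prove that no algorithm answers the question, already for $k=1$, $n=2048$, fixed drifts, and irreducible rational generators that pass the test. One cannot even distinguish models whose posterior has a smooth, strictly positive density on the open simplex from models in which, under the stationary prior, the posterior probability of a given state never exceeds $\eps$. For these models the strong maximum principle and the finiteness of the threshold detection rule are undecidable, and the optimal probability of stopping in a given state is not computable. We also construct one discounted stopping problem for which no algorithm decides whether a rational prior in the closed simplex lies in the stopping region.
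\end{abstract}

\section{Introduction}

We study which beliefs an observer can come to hold in the filtering model behind quickest detection with several regimes. A hidden Markov chain $\theta$ on $\{0,\dots,n\}$ has generator $Q$, and one observes
\begin{equation}\label{obs}
dX_t=\lambda_{\theta_t}\,dt+dW_t,\qquad X_0=0,
\end{equation}
where $W$ is a $k$-dimensional Brownian motion independent of $\theta$, and $\lambda_0,\dots,\lambda_n\in\R^k$ are distinct. The conditional law $\Pi_t$ of $\theta_t$ is the Wonham filter \cite{Wo}, a diffusion on the $n$-dimensional simplex. Bayesian testing and detection problems are stopping problems for $\Pi$ \cite{Sh}. The basic procedure raises an alarm when the posterior probability of a regime crosses a threshold.

When $k=n$ and the drifts are affinely independent, as in the main part of Caffarelli and Friedman \cite{CF}, the generator of $\Pi$ is elliptic inside the simplex. This has a local consequence, that solutions are smooth. It also has a global one, that the posterior can go everywhere, so that the strong maximum principle holds and every threshold below one can be crossed. When $k<n$, ellipticity fails at every point. Ernst, Mei and Peskir \cite{EMP} recovered smoothness in a multichannel detection problem by verifying H\"ormander's condition \cite{Ho}. Bayraktar and Wang \cite{BW} then looked for parametric conditions under which the noise in \eqref{obs} spreads to all posterior directions. They showed that a simple condition on the transitions, called (H) below, makes four operators associated with the filter hypoelliptic.

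Those results are local, and the global question is the subject of this paper. By the support theorem \cite{SV}, it is a controllability question for a bilinear system with diagonal control matrices on the positive orthant. This control problem was raised by Boothby \cite{Bo}. Bacciotti \cite{Ba} studied it in the plane. Sachkov proved generic non-controllability for one input in dimension greater than two \cite{Sa95}, and treated systems with nearly as many inputs as states \cite{Sa97}.

Several hardness results are also relevant. Sontag \cite{So} showed that controllability is NP-hard for a class of systems whose accessibility can be checked in polynomial time. Membership problems for semigroups generated by general matrix exponentials are undecidable \cite{OPSW}. In discrete time, so are many questions about partially observed decision processes \cite{MHC}, and the boundedness of likelihood ratios of labelled Markov chains \cite{CKMP}. In the discrete-time models each action or symbol applies a matrix of one's choice. In \eqref{obs} there are no actions, all transitions run simultaneously, and a scalar observation acts through a single diagonal matrix with distinct entries. We know of no earlier undecidability result for this model.

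Our first contribution is an exact geometric criterion for a class that contains the classical disorder problem with post-change drifts on one side of a hyperplane through the initial drift, and all chains with positive rates. Suppose that some state with an extreme drift jumps directly to all others, and that every non-absorbing state does so too. Theorem \ref{thm_convex} shows that the posterior has full support if and only if every drift is a vertex of the convex hull of the drifts. If all rates are positive, the posterior probability of a non-extreme state stays below an explicit ceiling, whatever the prior and the observations. The same argument solves Boothby's problem for drift matrices with positive off-diagonal entries, in every dimension and for any number of inputs (Proposition \ref{prop_boothby}).

Our main contribution is that no effective criterion exists for general $Q$. Theorem \ref{thm_main} gives a family of irreducible models with $k=1$ and $n=2048$, all satisfying (H). In each of them, either the posterior has a smooth positive density on the whole open simplex, or, under the stationary prior, one state never receives posterior probability above $\eps$. No algorithm determines which case occurs. Thus the finite test of \cite{BW} for smoothness has no exact counterpart for positivity. Corollary \ref{cor_main} draws the consequences for the maximum principle, threshold rules and undiscounted value functions. Theorem \ref{thm_fixed} gives one fixed discounted problem whose stopping region in the closed simplex is undecidable.

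The proof encodes products of two nonnegative matrices in the filter, and has to overcome two obstacles. In one case we must control every observation path, including those that do not follow the encoding. We do so by placing each matrix coordinate twice, at symmetric drifts, and applying the Cauchy--Schwarz inequality. In the other case we must reach every point of the simplex with only one source of noise. We do so by filling the faces of the simplex one coordinate at a time.

Section \ref{sec_form} fixes the setting. Section \ref{sec_coord} passes to unnormalized coordinates and computes the effect of short, large excursions of the observation. Section \ref{sec_supp} proves the two results on the support. Section \ref{sec_cons} contains the consequences, and Section \ref{sec_ex} returns to the examples of \cite{BW}.

\section{Problem formulation}\label{sec_form}

Let $P_{n+1}$ be the simplex of probability vectors on $\{0,\dots,n\}$ and $\mathring P_{n+1}$ its interior. Under $\P_\pi$ the initial state has law $\pi$, and $\Pi^j_t=\P_\pi(\theta_t=j\mid\mathcal F^X_t)$. This is a continuous strong Markov process satisfying
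\[
d\Pi^j_t=\sum_i q_{ij}\Pi^i_t\,dt+\Pi^j_t(\lambda_j-\bar\lambda_t)\cdot d\tilde W_t,\qquad \bar\lambda_t=\sum_i\lambda_i\Pi^i_t,
\]
where $\tilde W$ is the innovation process \cite{LS}. We denote its generator by $\calL$. Started in $\mathring P_{n+1}$, it remains there. As in \cite{BW}, we make the following assumption, whose second part is only a choice of labels.

\begin{assumption}
The drifts are pairwise distinct, and $\lambda_0$ is a vertex of their convex hull.
\end{assumption}

An \emph{edge} $i\to j$ is a pair $i\ne j$ with $q_{ij}>0$, and its \emph{jump} is $\lambda_j-\lambda_i$. The hypothesis of \cite[Theorem 4.8]{BW} reads as follows.
\begin{itemize}
\item[(H)] Every state $j\neq0$ has an incoming edge whose jump differs from the jumps of all other edges.
\end{itemize}
Under (H), H\"ormander's condition holds in the interior for $\calL$, for the joint generator of $(\Pi,X)$, and for the parabolic extensions of both \cite[Theorem 4.8 and Section 5]{BW}. We use two consequences. First, a distribution $u$ on $\mathring P_{n+1}$ is smooth if $(1-\calL)u$ is smooth \cite{Ho}. Second, by the parabolic condition, $\Pi$ has a transition density $p_t(\pi,\pi')$ that is smooth on $(0,\infty)\times\mathring P_{n+1}\times\mathring P_{n+1}$ \cite{IK}.

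We say that the filter has \emph{full support} if, for every $\pi\in\mathring P_{n+1}$ and every $t>0$, the support of the law of $\Pi_t$ under $\P_\pi$ is $P_{n+1}$. Our problem is to recognize this property from $Q$ and the drifts. In statements about algorithms, all data are rational and given exactly.

\section{Unnormalized coordinates}\label{sec_coord}

Write $\R_+=[0,\infty)$. For a nonzero nonnegative vector $\rho$, put $|\rho|=\sum_i\rho_i$ and $[\rho]=\rho/|\rho|$. The unit vectors are $e_i$, and $\one$ is a vector of ones. Define
\[
M=Q^T-\tfrac12\diag(\|\lambda_i\|^2),\qquad T_x=\diag(e^{\lambda_i\cdot x}),\quad x\in\R^k.
\]
For a bounded measurable path $\xi$ in $\R^k$, let
\begin{equation}\label{robust}
G_t(\xi)=T_{\xi(t)}Z_t,\qquad \dot Z_s=T_{-\xi(s)}MT_{\xi(s)}Z_s,\quad Z_0=I.
\end{equation}
The matrix $G_t(\xi)$ is nonnegative and invertible. By It\^o's formula, $G_t(X)\pi$ solves the Zakai equation; this is Clark's pathwise form of the filter \cite{Cl}. Consequently $\Pi_t=[G_t(X)\pi]$, and the law of $X$ on $[0,t]$ has the positive density $|G_t(\xi)\pi|$ with respect to Wiener measure.

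For $t>0$, let $\calG_t$ be the set of all products
\[
c\,T_{x_0}e^{t_1M}T_{x_1}\cdots e^{t_rM}T_{x_r},\qquad c>0,\quad x_i\in\R^k,\quad t_i>0,\quad \textstyle\sum_i t_i=t.
\]
The support theorem takes the following elementary form.

\begin{lemma}\label{lem_supp}
For every $\pi\in P_{n+1}$, the support of $\Pi_t$ under $\P_\pi$ is the closure of $\{[G\pi]:G\in\calG_t\}$. In particular, if a closed cone contains $\pi$ and is invariant under all $T_x$ and all $e^{sM}$, $s\geq0$, then almost surely $\Pi$ never leaves it.
\end{lemma}
\begin{proof}
The map $\xi\mapsto G_t(\xi)$ is continuous along uniformly bounded sequences that converge almost everywhere and at time $t$. Since the law of $X$ is equivalent to Wiener measure, the support of $\Pi_t$ is the closure of the set of all $[G_t(\xi)\pi]$ with $\xi$ continuous and $\xi(0)=0$. Such paths and step paths with an arbitrary terminal value approximate each other in the above sense. The step paths give exactly the products in $\calG_t$ with $c=1$. The last assertion follows by continuity of $\Pi$.
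\end{proof}

\begin{lemma}\label{lem_pos}
If (H) holds and the filter has full support, then $p_t(\pi,\pi')>0$ for all $t>0$ and $\pi,\pi'\in\mathring P_{n+1}$.
\end{lemma}
\begin{proof}
Take a closed ball $B_0\subset\mathring P_{n+1}$ centered at $\pi'$, and a compact neighborhood $D\subset\mathring P_{n+1}$ of $B_0$. For $G$ in a small neighborhood $\mathcal N$ of $I$, the map $z\mapsto[Gz]$ is injective on $D$, its image contains $B_0$, its Jacobian is at most $2$, and $|Gz|\ge1/2$ on $D$. Choose $s\in(0,t)$ so small that $\{G_s\in\mathcal N\}$ has Wiener measure at least $1/2$. Writing $\E^0$ for Wiener expectation, we have for every ball $B\subset B_0$
\[
\int_D\int_Bp_s(z,y)\,dy\,dz=\E^0\int_D|G_sz|\,1_B([G_sz])\,dz\ \ge\ \tfrac18\operatorname{vol}(B).
\]
Shrinking $B$ to $\pi'$ shows that $p_s(\cdot,\pi')$ is positive on a nonempty open set. The identity $p_t(\pi,y)=\E_\pi p_s(\Pi_{t-s},y)$ holds for almost every $y$. Continuity and Fatou's lemma give $p_t(\pi,\pi')\ge\E_\pi p_s(\Pi_{t-s},\pi')$, which is positive by full support.
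\end{proof}

The vectors that can be approached from $\rho$ in arbitrarily short time form the closed cone
\[
\calS(\rho)=\bigcap_{t>0}\ \overline{\bigcup_{0<s\le t}\calG_s\rho}.
\]
It contains $\rho$. Since $\calG_s\calG_{s'}\subset\calG_{s+s'}$, it has the following property:
\begin{equation}\label{rule}
\sigma\in\calS(\rho),\quad G_R\in\calG_{t_R},\quad t_R\to0,\quad G_R\sigma\to\sigma'\qquad\Longrightarrow\qquad\sigma'\in\calS(\rho).
\end{equation}
Call a set $U$ of states \emph{attainable} if $\calS(e_0)$ contains every nonnegative vector supported in $U$. The set $\{0\}$ is attainable, and so is every subset of an attainable set.

\begin{lemma}\label{lem_full}
If the set of all states is attainable, the filter has full support. If moreover $Q$ is irreducible, then $\Pi_t$ has support $P_{n+1}$ for every $t>0$ and every $\pi\in P_{n+1}$.
\end{lemma}
\begin{proof}
Let $O\subset P_{n+1}$ be open and nonempty. Choose $s<t$ and $G\in\calG_s$ with $[Ge_0]\in O$. In both cases the vector $\sigma=e^{(t-s)M}\pi$ is strictly positive. Choose $x$ such that $i\mapsto\lambda_i\cdot x$ has its unique maximum at $0$. Then $[T_{Rx}\sigma]\to e_0$ as $R\to\infty$, so $[GT_{Rx}\sigma]\in O$ for large $R$. Apply Lemma \ref{lem_supp}.
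\end{proof}

A short, large excursion of the observation acts on the filter through the matrix
\[
J_R(x,\nu,c)=T_{Rx}\exp(ce^{-\nu R}M)\,T_{-Rx},\qquad \nu,c>0,\quad R\to\infty.
\]
Its duration $ce^{-\nu R}$ tends to zero, so \eqref{rule} applies to it. Let $\delta(i,j)$ be the least number of edges in a path from $i$ to $j$. If $\delta=\delta(i,j)$ is finite, the first nonzero term in the power series of $(e^{sM})_{ji}$ is $\gamma_{ij}s^\delta$ with $\gamma_{ij}>0$. Here $\gamma_{ii}=1$, and $\gamma_{ij}=q_{ij}$ for an edge. Hence
\begin{equation}\label{entry}
J_R(x,\nu,c)_{ji}=\bigl(\gamma_{ij}c^{\delta(i,j)}+o(1)\bigr)\exp\Bigl(R\bigl(x\cdot(\lambda_j-\lambda_i)-\nu\,\delta(i,j)\bigr)\Bigr),
\end{equation}
and the entry is zero if $\delta(i,j)=\infty$. For pairs with $0<\delta(i,j)<\infty$, define the \emph{velocity}
\[
v(i,j)=\frac{\lambda_j-\lambda_i}{\delta(i,j)}.
\]
Suppose that $\rho$ is supported in $U$ and that $\nu=\max\{x\cdot v(i,j):i\in U\}$ is positive. Then \eqref{entry} gives
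\begin{equation}\label{pulse}
\lim_{R\to\infty}J_R(x,\nu,c)\rho=\rho+\sum_{\substack{(i,j):\ i\in U\\ x\cdot v(i,j)=\nu}}\gamma_{ij}c^{\delta(i,j)}\rho_i\,e_j .
\end{equation}

\begin{lemma}\label{lem_add}
Let $U$ be nonempty and attainable. Then $U\cup\{j\}$ is attainable in each of the following cases.
\begin{enumerate}
\item[(a)] For some $x$, the maximum of $x\cdot v(i,l)$ over pairs with $i\in U$ is positive and is attained only when $l=j$.
\item[(b)] For some $x$, an edge $i\to j$ is the unique maximizer of $x\cdot(\text{jump})$ among all edges, the maximum is positive, and $i$ is accessible from $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho$ have support exactly $U$. Since $\calS(e_0)$ is closed, it suffices to show that it contains $\rho+ae_j$ for all $a>0$. In case (a), the limit \eqref{pulse} has this form, and $a$ takes every positive value as $c$ varies.

In case (b), note that a velocity is the average of the jumps along a shortest path. Thus $(i,j)$ is the only pair that maximizes $x\cdot v$. Using \eqref{pulse} with the set of all states, we obtain
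\begin{equation}\label{elem}
J_R(x,\nu,c)\to I+cq_{ij}\,e_je_i^T .
\end{equation}
For $s>0$ we have $(e^{sM}\rho)_i>0$. For a suitable $c=c(s)$, therefore, $J_R(x,\nu,c)e^{sM}\rho\to e^{sM}\rho+ae_j$. Let $s\to0$, with $R\to\infty$ fast enough, and use \eqref{rule}.
\end{proof}

The limit \eqref{elem} is a familiar device of Jurdjevic and Kupka \cite{JK}. For $k=1$ it isolates at most two edges. Part (a) gives more because it only involves paths that start in the current face.

\section{The support of the posterior}\label{sec_supp}

We first treat chains whose non-absorbing states can jump anywhere, and then general chains.

\subsection{The case of direct switching}

\begin{theorem}\label{thm_convex}
Assume that state $0$ is not absorbing, and that every non-absorbing state has an edge to every other state. Then the filter has full support if and only if every $\lambda_j$ is a vertex of the convex hull of the drifts. In that case (H) holds and $p_t$ is strictly positive on $\mathring P_{n+1}\times\mathring P_{n+1}$.

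Suppose in addition that no state is absorbing and that $\lambda_j=\sum_{i\ne j}\alpha_i\lambda_i$ is a convex combination. Let $\underline q$ and $\bar q$ be the least and greatest rates of edges, and set
\[
b=\Bigl(M_{jj}-\sum_i\alpha_iM_{ii}+\underline q\Bigr)^+,\qquad \Gamma=\frac{b+\bar q}{\underline q}.
\]
Then for every prior, almost surely,
\begin{equation}\label{ceiling}
\frac{\Pi^j_t}{1-\Pi^j_t}\le\frac{\Pi^j_t}{\prod_i(\Pi^i_t)^{\alpha_i}}\le\Gamma+\frac1{\underline q\,t}\qquad\text{for all }t>0.
\end{equation}
\end{theorem}
\begin{proof}
Suppose that all drifts are vertices, and fix $j\ne0$. Choose $x$ such that the numbers $x\cdot\lambda_l$ are distinct and largest at $l=j$. Let $i$ minimize them among the non-absorbing states. Since $0$ is non-absorbing, $i\ne j$. The edge $i\to j$ is then the unique maximizer of $x\cdot(\text{jump})$, and the maximum is positive. This proves (H). Starting from $\{0\}$, Lemma \ref{lem_add}(b) adds all states one by one. Lemmas \ref{lem_full} and \ref{lem_pos} give full support and positivity.

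Now let $\lambda_j=\sum_{i\neq j}\alpha_i\lambda_i$, define $\underline q,\bar q,b$ as in the statement, and take an interior prior. The function $F(\rho)=\log\rho_j-\sum_i\alpha_i\log\rho_i$ is invariant under scaling and under every $T_x$. By \eqref{robust}, the process $F_t=F(\Pi_t)=F(Z_t\pi)$ is continuously differentiable, with
\[
\dot F_t=\frac{(M\Pi_t)_j}{\Pi^j_t}-\sum_i\alpha_i\frac{(M\Pi_t)_i}{\Pi^i_t}.
\]
Let $S_t$ be the posterior mass of the non-absorbing states. Then
\[
(M\Pi_t)_j\le M_{jj}\Pi_t^j+\bar qS_t,\qquad (M\Pi_t)_i\ge M_{ii}\Pi_t^i+\underline q(S_t-\Pi^i_t).
\]
The arithmetic--geometric mean inequality gives $\sum_i\alpha_i/\Pi^i_t\ge e^{F_t}/\Pi^j_t$. Therefore
\begin{equation}\label{barrier}
\dot F_t\le b+\frac{S_t}{\Pi^j_t}\bigl(\bar q-\underline q\,e^{F_t}\bigr).
\end{equation}
It follows that $F_t\le\max\{F_0,\log(\bar q/\underline q)\}+bt$, so the support is not full.

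If no state is absorbing, then $S_t=1$ and \eqref{barrier} gives $\dot F_t\le\underline q(\Gamma-e^{F_t})/\Pi^j_t$. Thus $u=e^F$ satisfies $\dot u\le-\underline q(u-\Gamma)^2$ whenever $u>\Gamma$, which implies $u_t\le\Gamma+1/(\underline qt)$. For a boundary prior, apply this from time $s>0$, when $\Pi_s$ is interior, and let $s\downarrow0$. The first inequality in \eqref{ceiling} holds because $\Pi^i_t\le1-\Pi^j_t$ for $i\ne j$.
\end{proof}

\subsection{The general case}

Let $A_1,A_2$ be nonnegative $d\times d$ matrices. For a word $w$ in the letters $1,2$, let $A_w$ be the corresponding product, with $A_w=I$ for the empty word. The sum of the entries is submultiplicative, so exactly one of the following holds:
\[
\text{(Y)}\quad\inf_w|A_w\one|=0,\qquad\qquad\text{(N)}\quad|A_w\one|\ge1\ \text{ for all }w.
\]
We shall build a filter that has full support exactly in case (Y).

Our source of undecidability is the emptiness problem for probabilistic automata, which goes back to Nasu and Honda \cite{NH}. Given rational column-stochastic $D\times D$ matrices $B_1,B_2$ and a rational probability vector $\alpha$, call a word $w$ \emph{accepted} if $(B_w\alpha)_1>1/D$. Rote \cite[Theorem 1(c),(d)]{Ro} proves that the existence of an accepted word is undecidable
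\begin{itemize}
\item[(R1)] for $D=18$, with input $(B_1,B_2,\alpha)$;
\item[(R2)] for $D=28$ and one fixed pair $B_1,B_2$, with input $\alpha$.
\end{itemize}
The next lemma is a standard consequence. It uses a rank-one matrix to restart the automaton, as in \cite{BT}, and a two-letter coding, as in \cite[Section 3.1]{Ro}.

\begin{lemma}\label{lem_matrix}
No algorithm decides between (Y) and (N) for pairs of nonnegative rational $54\times54$ matrices.
\end{lemma}
\begin{proof}
Take an instance of (R1) and put $\beta=\frac{18}{17}(\one-e_1)$. A word $w$ is accepted exactly when $\beta^TB_w\alpha<1$. Let $B_3=\alpha\beta^T$, and define maps on $(\R^{18})^3$ by
\[
A_1(y_1,y_2,y_3)=(0,\,y_1,\,y_2+y_3),\qquad A_2(y_1,y_2,y_3)=(B_1y_1+B_2y_2+B_3y_3,\,0,\,0).
\]
Suppose that no word is accepted. By induction, $A_w(\alpha,0,0)$ has a single nonzero block, of the form $cB_{w'}\alpha$ with $c\ge1$ and $w'$ a word in $1,2$. Hence $|A_w\one|\ge c\ge1$.

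Suppose that $w$ is accepted. We have $A_2\one=(y,0,0)$ for some $y$. On vectors supported in the first block, $A_2A_1^{s-1}$ acts as $B_s$, for $s=1,2,3$. We can therefore produce
\[
(B_3B_w)^ry=(\beta^TB_w\alpha)^{r-1}(\beta^TB_wy)\,\alpha,
\]
which tends to zero as $r\to\infty$.
\end{proof}

\paragraph{The model.}
Fix a rational $\eps\in(0,1/2)$ and nonnegative rational $d\times d$ matrices $A_1,A_2$. Let $k=1$, $L=250$ and $m=8d+L-1$. There are three groups of states.
\begin{itemize}
\item The \emph{core} consists of the pairs $(a,i)$ with $a\in\{1,2,3,4\}$ and $-d\le i\le d$. The states with a given $a$ form \emph{layer} $a$. The distinguished state is $*=(4,0)$.
\item The \emph{delay line} consists of $\cc_1,\dots,\cc_L$.
\item The \emph{ladder} consists of $\lw_1,\dots,\lw_{m+1}$ and $\uu_1,\dots,\uu_m$.
\end{itemize}
The core will multiply matrices and the ladder will fill coordinates. The delay line keeps the large jumps of the ladder many edges away from the core. The number of states is $n+1=24d+753$.

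With $\eta=1/(100(n+1))$ and $(h_1,h_2,h_3,h_4)=(5,-4,-7,0)$, the drifts are
\[
\lambda_{(a,i)}=h_a+i\eta,\qquad\lambda_{\cc_r}=-1+3^{-r}\eta,\qquad\lambda_{\uu_r}=-20+r\eta,\qquad\lambda_{\lw_r}=-50-r\eta.
\]
They are distinct. Each is within $0.01$ of its \emph{nominal} value, obtained by setting $\eta=0$. The least drift belongs to $\lw_{m+1}$, which we label as state $0$.

We write a vector on one layer as $(y^-,z,y^+)$, where $z$ is coordinate $0$ and $y^\pm_i$ is coordinate $\pm i$, for $1\le i\le d$. Set
\[
\hat A_s(y^-,z,y^+)=(A_sy^-,z,A_sy^+),\qquad\omega=(\one,\eps,\one).
\]
For such a vector $f$, let $f^{(a)}\in\R^{n+1}$ equal $f$ on layer $a$ and zero elsewhere. Let $j_1,\dots,j_m$ enumerate the core states $(a,i)$ with $i\ne0$ together with $\cc_1,\dots,\cc_{L-1}$. The rates are as follows, and all other off-diagonal rates are zero.
\begin{center}
\renewcommand{\arraystretch}{1.15}
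\begin{tabular}{lll}
\hline
transition & rate & nominal jump\\
\hline
$(4,i)\to(s,i)$, $s=1,2$ & $1$ & $5,\ -4$ (exact)\\
$(s,i)\to(3,i')$, $s=1,2$ & $(\hat A_s)_{i'i}$ & $-12,\ -3$\\
$(3,i)\to(4,i)$ & $1$ & $7$ (exact)\\
$\cc_1\to(a,i)$, $a=1,2,3,4$ & $\omega_i$ & $6,\ -3,\ -6,\ 1$\\
$(a,i)\to\cc_1$, $a=1,2,3,4$ & see below & $-6,\ 3,\ 6,\ -1$\\
$\cc_r\to\cc_{r+1}$, $r<L$ & $1$ & $0$\\
$\cc_L\to\lw_1$ and $\lw_{m+1}\to\cc_L$ & $1$ & $-49,\ 49$\\
$\lw_r\to\uu_r$ and $\uu_r\to\lw_{r+1}$, $r\le m$ & $1$ & $30,\ -30$\\
$\uu_r\to j_r$, $r\le m$ & $1$ & between $13$ and $25$\\
\hline
\end{tabular}
\end{center}
Let $\kappa$ be the least integer that exceeds, for every core state $j$, the sum of $\lambda_j^2/2$ and the rates out of $j$ in the first three rows. The positive rate of $j\to\cc_1$ is chosen so that
\begin{equation}\label{diagonal}
M_{jj}=-\kappa\qquad\text{for every core state }j.
\end{equation}
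The generator $Q$ is rational and computable from $A_1,A_2,\eps$. The drifts depend only on $d$. We shall often use that every path from the core or from $\cc_1$ to the ladder has at least $L$ edges.

\begin{lemma}\label{lem_H}
The generator $Q$ is irreducible and satisfies (H).
\end{lemma}
\begin{proof}
Every core state communicates with $\cc_1$. From $\cc_1$ one can run through the delay line and then around the cycle $\cc_L,\lw_1,\uu_1,\dots,\uu_m,\lw_{m+1},\cc_L$. The edges $\uu_r\to j_r$ lead back. Hence $Q$ is irreducible.

The drifts in the core and in the ladder belong to $\eta\mathbb Z$. Consider jumps divided by $\eta$, modulo $\mathbb Z$. The class $-1/3$ contains only the edges from $\cc_1$ to the core, and the class $1/3$ only the edges into $\cc_1$. Within either class the jumps are distinct, because the drifts are. For $2\le r\le L$, the class $-2\cdot3^{-r}$ contains only $\cc_{r-1}\to\cc_r$. Finally, the edges into the ladder have jumps $30+2r\eta$, $-30-(2r+1)\eta$, and one jump near $-49$. Each of these occurs only once.
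\end{proof}

We first treat case (N). For $y\in\R^d_+$, let
\[
\Psi(y)=\inf_w|A_wy|.
\]
This function is nonnegative, nondecreasing, concave, positively homogeneous and upper semicontinuous. It satisfies $\Psi(y)\le|y|$ and $\Psi(A_sy)\ge\Psi(y)$. Functions of this kind are known as antinorms \cite{GP}. With products and square roots taken coordinatewise, define
\[
K=\Bigl\{(y^-,z,y^+)\in\R_+^{2d+1}:\ z\le\eps\,\Psi\bigl(\sqrt{y^-y^+}\bigr)\Bigr\}.
\]
Let $C$ be the set of $\rho\in\R^{n+1}_+$ whose restrictions to all four layers belong to $K$.

\begin{lemma}\label{lem_cone}
Assume (N). If $\pi\in C$, then almost surely $\Pi_t\in C$ for all $t$. The stationary distribution $\mu$ of $Q$ belongs to $C$. Every $\pi\in C\cap P_{n+1}$ satisfies
\begin{equation}\label{gap}
\pi_*\le\frac\eps2\sum_{i\ne0}\pi_{(4,i)}\le\eps .
\end{equation}
\end{lemma}
\begin{proof}
The geometric mean is concave and homogeneous, so $K$ and $C$ are closed convex cones. The Cauchy--Schwarz inequality gives
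\[
\sqrt{(A_sy^-)(A_sy^+)}\ge A_s\sqrt{y^-y^+},
\]
and hence $\hat A_sK\subset K$. By (N), $\Psi(\one)\ge1$, so $\omega\in K$. Every nonnegative vector with $z=0$ also lies in $K$.

On layer $a$, the matrix $T_x$ multiplies $z$ by $e^{xh_a}$ and $y_i^\pm$ by $e^{x(h_a\pm i\eta)}$. It thus multiplies $z$ and $\sqrt{y^-y^+}$ by the same factor, so $T_xC\subset C$.

Choose $\kappa'\ge\kappa$ so that $M+\kappa'I$ is nonnegative, and let $\rho\in C$ have layers $f_1,\dots,f_4$. By \eqref{diagonal}, layer $a$ of $(M+\kappa'I)\rho$ equals
\[
(\kappa'-\kappa)f_a+\rho_{\cc_1}\omega+\zeta_a+
\begin{cases}f_4,&a=1,2,\\ \hat A_1f_1+\hat A_2f_2,&a=3,\\ f_3,&a=4,\end{cases}
\]
where the contribution $\zeta_a$ of the ladder is nonnegative and has $z=0$. Every summand lies in $K$. So $M+\kappa'I$ preserves $C$, and by its power series so does $e^{tM}=e^{-\kappa't}e^{t(M+\kappa'I)}$. Lemma \ref{lem_supp} gives the first assertion.

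Since $e_0\in C$ and $C$ is closed and convex, $e^{tQ^T}e_0=\E_{e_0}\Pi_t$ belongs to $C$. Letting $t\to\infty$ gives $\mu\in C$. Finally, \eqref{gap} follows from $\Psi(\sqrt{y^-y^+})\le(|y^-|+|y^+|)/2$.
\end{proof}

The next two lemmas hold for every pair $A_1,A_2$. The first shows that the observation can apply either matrix in arbitrarily short time.

\begin{lemma}\label{lem_sim}
If $f^{(4)}\in\calS(\rho)$, then $(\hat A_sf)^{(4)}\in\calS(\rho)$ for $s=1,2$. If $e_{\cc_1}\in\calS(\rho)$, then $\omega^{(4)}\in\calS(\rho)$.
\end{lemma}
\begin{proof}
\emph{Step 1: choosing the letter.} Consider the velocities of pairs that start in layer $4$. The edges give $5$, $-4$, and values within $0.02$ of $-1$. Pairs at distance at least two that end outside the ladder give values in $[-3.51,2.51]$. Pairs that end in the ladder have speed at most $55.02/L<1$. So the greatest velocity is $5$, attained exactly by the edges $(4,i)\to(1,i)$. The least is $-4$, attained exactly by the edges $(4,i)\to(2,i)$.

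Taking $x=1$ or $x=-1$ in \eqref{pulse}, we find $f^{(4)}+cf^{(s)}\in\calS(\rho)$ for all $c>0$. Dividing by $c$ and letting $c\to\infty$ gives $f^{(s)}\in\calS(\rho)$ for $s=1,2$.

\emph{Step 2: applying the matrix.} Let $\sigma$ be $f^{(1)}$, $f^{(2)}$ or $e_{\cc_1}$, and consider
\begin{equation}\label{two}
e^{-R/4}\,J_R(1,\tfrac{13}2,1)\,J_R(0,\tfrac14,1)\,\sigma .
\end{equation}
By \eqref{entry}, this is a finite sum of terms $(\gamma_{ij}\gamma_{jl}+o(1))\,e^{R(\chi-1/4)}\sigma_ie_l$, where $i$ is in the support of $\sigma$ and
\[
\chi=\chi(i,j,l)=-\tfrac14\delta(i,j)+\lambda_l-\lambda_j-\tfrac{13}2\delta(j,l).
\]
If $j$ or $l$ is in the ladder, then $\delta(i,j)+\delta(j,l)\ge L$, so $\chi\le55.02-L/4<0$. Otherwise $\lambda_l-\lambda_j\le12.02$, and so $\chi\le0$ unless $\delta(j,l)=1$.

Among the edges $j\to l$ with both ends outside the ladder, those from layer $3$ to layer $4$ have jump exactly $7$. All others have jump at most $6.02$, and give $\chi<0$. For an edge from layer $3$ to layer $4$ we get $\chi=\frac12-\frac14\delta(i,j)$. Since $i$ is not in layer $3$, this is at most $1/4$, with equality exactly when $i\to j$ is an edge. Hence \eqref{two} converges to
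\[
\sum_i\sum_{i'=-d}^d\sigma_i\,q_{i,(3,i')}\,e_{(4,i')}.
\]
This is $(\hat A_sf)^{(4)}$ if $\sigma=f^{(s)}$, and $\omega^{(4)}$ if $\sigma=e_{\cc_1}$. We conclude by \eqref{rule}.
\end{proof}

\begin{lemma}\label{lem_ladder}
Let $U$ be an attainable set, possibly empty, that contains neither $\cc_L$ nor a ladder state. Then the union of $U$, the ladder and $\{\cc_L\}$ is attainable. So is $U\cup\{j_r\}$, for every $r\le m$.
\end{lemma}
\begin{proof}
The edge $\cc_L\to\lw_1$ has the most negative jump. Apply Lemma \ref{lem_add}(b) with $x=-1$ to $U$, or to $\{0\}$ if $U$ is empty. It shows that $U\cup\{\lw_1\}$ is attainable.

Suppose that $U_r=U\cup\{\lw_1,\uu_1,\dots,\uu_{r-1},\lw_r\}$ is attainable, where $r\le m$. Every pair at distance at least two has speed at most $55.02/2<28$. Every edge that starts in $U_r\cup\{\uu_r\}$ has a jump of modulus less than $26$, except for the edges within the ladder. Their moduli exceed $30$ and increase strictly along the ladder. Thus the greatest velocity from $U_r$ is attained only by $\lw_r\to\uu_r$. Likewise, the least velocity from $U_r\cup\{\uu_r\}$ is attained only by $\uu_r\to\lw_{r+1}$. Two applications of Lemma \ref{lem_add}(a) show that $U_{r+1}$ is attainable. By induction we obtain the whole ladder. The edge $\lw_{m+1}\to\cc_L$ has the greatest jump, so Lemma \ref{lem_add}(b) adds $\cc_L$.

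In particular, the subset $U\cup\{\uu_r\}$ is attainable. The edge $\uu_r\to j_r$ has velocity at least $12.98$. Every other pair that starts at $\uu_r$ has velocity at most $25.02/2=12.51$. Every pair that starts in $U$ has velocity at most $12.02$. Lemma \ref{lem_add}(a) with $x=1$ adds $j_r$, and we then discard $\uu_r$.
\end{proof}

\begin{lemma}\label{lem_yes}
Under (Y), the set of all states is attainable.
\end{lemma}
\begin{proof}
Lemma \ref{lem_ladder} with $U=\emptyset$ gives $e_{\cc_1}\in\calS(e_0)$. By Lemma \ref{lem_sim}, the cone $\calS(e_0)$ contains $(A_w\one,\eps,A_w\one)^{(4)}$ for every word $w$. By (Y) it contains $\eps e_*$, so $\{*\}$ is attainable.

We add the central states of the other layers by Lemma \ref{lem_add}(a), in the following order.
\begin{enumerate}
\item By Step 1 of the proof of Lemma \ref{lem_sim}, the least velocity from $*$ is attained only at $(2,0)$. This adds $(2,0)$.
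\item From $(2,0)$, the edges have velocity at most $3.02$, and the other pairs have velocity at most $9.02/2<5$. So the greatest velocity from $\{*,(2,0)\}$ is attained only by $*\to(1,0)$. This adds $(1,0)$.
\item The edge $(1,0)\to(3,0)$ has velocity $-12$. Every other pair that starts in $\{*,(1,0),(2,0)\}$ has velocity at least $-6.02$. This adds $(3,0)$.
\end{enumerate}
The second assertion of Lemma \ref{lem_ladder} now adds $j_1,\dots,j_m$ one at a time. Its first assertion adds all remaining states.
\end{proof}

\begin{theorem}\label{thm_main}
Let $k=1$ and $n=2048$. There are distinct rational drifts $\lambda_0,\dots,\lambda_n$ and a state $*$ with the following property. For every rational $\eps\in(0,1/2)$ there is a computably indexed family of irreducible rational generators $Q$, all satisfying (H), such that each of them satisfies exactly one of the following.
\begin{enumerate}
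\item[(A)] For every $t>0$ and every prior, $\Pi_t$ has support $P_{n+1}$. The density $p_t$ is smooth and strictly positive on $\mathring P_{n+1}\times\mathring P_{n+1}$.
\item[(B)] Under the stationary prior $\mu$, almost surely $\Pi^*_t\le\eps$ for all $t\ge0$.
\end{enumerate}
No algorithm, given a member of the family, decides whether (A) or (B) holds. In particular, full support is undecidable.
\end{theorem}
\begin{proof}
Take the models above with $d=54$, so that $n+1=2049$. By Lemma \ref{lem_H} they are irreducible and satisfy (H). Under (Y), Lemmas \ref{lem_yes}, \ref{lem_full} and \ref{lem_pos} give (A). Under (N), Lemma \ref{lem_cone} gives (B). Since $\mu$ is interior, (B) excludes full support. The last assertions follow from Lemma \ref{lem_matrix}.
\end{proof}

\begin{remark}
The theorem holds for every $k\ge1$, with $n$ depending on $k$ and with drifts that affinely span $\R^k$. Take $L=\max\{250,k\}$, place the above drifts on the first axis, and add the $(r+1)$st unit vector to $\lambda_{\cc_r}$ for $r<k$. The cone $C$ only requires the coordinates outside the core to be nonnegative, so it is still invariant. The other arguments use only the first components of the drifts.

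We have not tried to minimize $n$. The construction uses distinct edges with equal jumps, which (H) allows. We do not know whether full support is decidable when all jumps are different.
\end{remark}

\section{Consequences for the generator, optimal stopping and control}\label{sec_cons}

We say that the \emph{strong maximum principle} holds if every nonnegative $u\in C^2(\mathring P_{n+1})$ with $(1-\calL)u\ge0$ that vanishes at one point vanishes identically. To detect a visit to the regime $*$, consider the threshold rule, the optimal probability of a correct alarm, and the Bayes risk with observation cost $c>0$:
\[
\tau_p=\inf\{t:\Pi^*_t\ge p\},\qquad V_0=\sup_\tau\P_\mu(\theta_\tau=*),\qquad \mathcal R_c=\inf_\tau\E_\mu\bigl[1_{\{\theta_\tau\ne*\}}+c\tau\bigr].
\]
Here $\tau$ ranges over the finite stopping times of $X$.

\begin{corollary}\label{cor_main}
Consider a model from Theorem \ref{thm_main}, and let $p\in(\eps,1)$.
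\begin{enumerate}
\item In case (A), the strong maximum principle holds, $\sup_\pi\E_\pi\tau_p<\infty$, $V_0=1$, and $\mathcal R_c\to0$ as $c\downarrow0$.
\item In case (B), the strong maximum principle fails, $\P_\mu(\tau_p=\infty)=1$, $V_0\le\eps$, and $\mathcal R_c\ge1-\eps$ for all $c$.
\end{enumerate}
Hence each of these four properties is undecidable, and no algorithm computes $V_0$ with error at most $1/4$.
\end{corollary}
\begin{proof}
Assume (A). If $u$ is as in the maximum principle and $u(\pi)=0$, then $e^{-t}u(\Pi_t)$ is a nonnegative supermartingale starting from zero. So $u(\Pi_1)=0$ almost surely, and $u\equiv0$ by full support.

The function $\pi\mapsto\P_\pi(\Pi_1^*>p)=\E^0\bigl[|G_1\pi|1_{\{[G_1\pi]_*>p\}}\bigr]$ is positive on $P_{n+1}$. By Fatou's lemma it is lower semicontinuous, so it has a positive lower bound $a$. The Markov property gives $\P_\pi(\tau_p>r)\le(1-a)^r$ for all positive integers $r$ and all $\pi$. Since $\P_\mu(\theta_\tau=*)=\E_\mu\Pi^*_\tau$, we get $V_0\ge p$ and $\limsup_{c\downarrow0}\mathcal R_c\le1-p$. Let $p\uparrow1$.

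Assume (B). The claims about $\tau_p$, $V_0$ and $\mathcal R_c$ are immediate. Choose a nonzero smooth function $\varphi\ge0$ with compact support in $\{\pi\in\mathring P_{n+1}:\pi_*>\eps\}$, and let
\[
u(\pi)=\E_\pi\int_0^\infty e^{-t}\varphi(\Pi_t)\,dt.
\]
Then $(1-\calL)u=\varphi$ in the sense of distributions, so $u$ is smooth by (H). It is nonnegative and not identically zero, but $u(\mu)=0$.
\end{proof}

So far the rates have been the input. We now fix the whole stopping problem and vary only the prior.

\begin{theorem}\label{thm_fixed}
There are an irreducible model with rational parameters, $k=1$ and $n=1424$, satisfying (H), and a rational linear function $\ell$, with the following property. Let $g=\ell^+$ and
\[
V(\pi)=\sup_\tau\E_\pi\bigl[e^{-\tau}g(\Pi_\tau)\bigr].
\]
No algorithm decides, for a rational $\pi$ in the closed simplex $P_{n+1}$, whether $V(\pi)=g(\pi)$.
\end{theorem}
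\begin{proof}
Let $B_1,B_2$ be the fixed matrices of (R2). Put $\beta=\frac{28}{55}(2\cdot\one-e_1)$, $\Delta=\diag(\beta)$ and $A_s=\Delta B_s\Delta^{-1}$. For a probability vector $\alpha$ we have $|A_w\Delta\alpha|=\beta^TB_w\alpha$. This is less than one exactly when $w$ is accepted. Moreover,
\[
|A_w\one|=\beta^TB_w\Delta^{-1}\one\ge28\,\frac{\min_i\beta_i}{\max_i\beta_i}=14,
\]
so (N) holds. Take the model of Section \ref{sec_supp} with $d=28$ and $\eps=1/4$, and set
\[
\ell(\pi)=\pi_*-\frac\eps2\sum_{i\ne0}\pi_{(4,i)},\qquad\pi^\alpha=\bigl[(\Delta\alpha,\eps,\Delta\alpha)^{(4)}\bigr].
\]
Acceptance of the empty word can be checked directly, so assume that it is not accepted. Then $g(\pi^\alpha)=0$.

If no word is accepted, then $\Psi(\Delta\alpha)\ge1$, so $\pi^\alpha\in C$. By Lemma \ref{lem_cone}, $g(\Pi_t)=0$ for all $t$, and $V(\pi^\alpha)=0$.

If $w$ is accepted, Lemma \ref{lem_sim} shows that $\calS(\pi^\alpha)$ contains $(A_w\Delta\alpha,\eps,A_w\Delta\alpha)^{(4)}$. At this vector $\ell$ equals $\eps(1-|A_w\Delta\alpha|)>0$. By Lemma \ref{lem_supp}, $\E_{\pi^\alpha}g(\Pi_s)>0$ for some $s>0$, so $V(\pi^\alpha)>0$. An algorithm as in the statement would therefore contradict (R2).
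\end{proof}

\begin{remark}
The priors in this proof lie on a face of the simplex. The theorem concerns the exact stopping region, and does not rule out numerical approximation of $V$. Likewise, Corollary \ref{cor_main} does not rule out approximating $\mathcal R_c$ for a fixed $c>0$.
\end{remark}

Finally, we record what the proof of Theorem \ref{thm_convex} gives for Boothby's problem. Recall that a matrix is Hurwitz if all its eigenvalues have negative real part.

\begin{proposition}\label{prop_boothby}
Let $N\ge2$, let $A$ be an $N\times N$ matrix with positive off-diagonal entries, and let $B(u)=\diag(b_i\cdot u)$, where $b_1,\dots,b_N\in\R^k$. Consider $\dot y=(A+B(u))y$ with piecewise constant controls $u\in\R^k$. This system is controllable on $(0,\infty)^N$ if and only if no $b_j$ lies in the convex hull of the $b_i$ with $i\ne j$, and $A+B(u)$ is Hurwitz for some $u$.
\end{proposition}
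\begin{proof}
We use the earlier computations with $A$ in place of $M$ and $b_i$ in place of $\lambda_i$. They do not depend on the values of the diagonal entries.

If $b_j=\sum_{i\ne j}\alpha_ib_i$ is a convex combination, the control drops out of the derivative of $F(y)$. By \eqref{barrier}, $F$ decreases wherever $e^F>\Gamma$, so the system is not controllable.

Suppose next that a control steers $\one$ to $\frac12\one$. Let $\bar u$ and $\bar z$ be the time averages of $u$ and of $z=\log y$. Average the equation $\dot z_i=\sum_lA_{il}e^{z_l-z_i}+b_i\cdot u$ and apply Jensen's inequality. This gives $(A+B(\bar u))e^{\bar z}<0$ coordinatewise. By the Perron--Frobenius theorem, $A+B(\bar u)$ is Hurwitz.

Conversely, assume both conditions. Large controls applied for short times approximate every $T_x$. By \eqref{elem} and the first paragraph of the proof of Theorem \ref{thm_convex}, for each $j$ there is an $i\ne j$ such that all matrices $I+ce_je_i^T$, $c>0$, are limits of transition matrices. We can thus use the Hurwitz matrix to move below any target, and then raise each coordinate, approximately, to its target value. So all reachable sets are dense in the orthant. The Lie algebra of the system contains $T_xAT_{-x}$ for every $x$, and hence the rescaled limits $e_je_i^T$. It therefore has full rank at each point of the orthant. Dense reachable sets and full rank imply controllability \cite[Corollary 8.3]{AS}.
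\end{proof}

\section{Examples}\label{sec_ex}

\begin{example}(Three drifts and one sensor)\\
Let $k=1$ and $(\lambda_0,\lambda_1,\lambda_2)=(0,1,3)$, with all six rates equal to one. The jumps are distinct, so (H) holds. Since $\lambda_1=\frac23\lambda_0+\frac13\lambda_2$, Theorem \ref{thm_convex} applies with $b=2$ and $\Gamma=3$. For every prior, $\Pi^1_t\le4/5$ for all $t\ge1$.

Now remove the two edges between $0$ and $2$. The edges $1\to2$ and $2\to1$ then have the greatest and the least jump. By Lemmas \ref{lem_add}(b) and \ref{lem_full}, the filter has full support. Thus convex position is not necessary for general $Q$.
\end{example}

\begin{example}(A change in several coordinates)\\
In the problem of \cite{EMP} and \cite[Example 6.2]{BW}, a Brownian motion acquires a fixed nonzero drift in an unknown set of coordinates of given size. State $0$ has an edge to every other state, and the other states are absorbing. All drifts are vertices of a cube, so they are in convex position. By Theorem \ref{thm_convex}, the transition density is strictly positive. In contrast, take one sensor and two possible post-change drifts, with $0=\lambda_0<\lambda_1<\lambda_2$. Condition (H) still holds, but the support is not full.
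\end{example}

\begin{example}(Regime switching with signals of equal strength)\\
In \cite[Example 6.3]{BW}, the edges are $0\to j$ and $j\to0$ for all $j\ne0$. Suppose that the vectors $a_j=\lambda_j-\lambda_0$ have a common length. Since $\lambda_0$ is a vertex, the jumps $\pm a_j$ are distinct points of a sphere. Hence (H) holds, and $0\to j$ is the unique maximizer of $a_j\cdot(\text{jump})$. Lemmas \ref{lem_add}(b), \ref{lem_full} and \ref{lem_pos} give a strictly positive density. Such configurations exist with $k=2$ for every $n$.
\end{example}

\begin{example}(Initially corrupted channels)\\
In the Byzantine model of \cite[Example 6.4]{BW}, the four drifts are the corners of a rectangle, with $\lambda_0+\lambda_3=\lambda_1+\lambda_2$. The only edges are $j\to0$ for $j=1,2,3$, with a common rate $q$. The parabolic H\"ormander condition holds \cite{BW}. Differentiating as in the proof of Theorem \ref{thm_convex}, we find for an interior prior
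\[
\frac d{dt}\log\frac{\Pi^0_t\Pi^3_t}{\Pi^1_t\Pi^2_t}=\frac q{\Pi^0_t}>0.
\]
The support is therefore not full. Thus, for general $Q$, convex position is not sufficient either, even together with H\"ormander's condition.
\end{example}

\end{document}
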